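# Hypothesis Testing from the Maximum-Likelihood Estimate of Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally private hypothesis testing when the tester is shown only the maximum-likelihood distribution $\hat q$ fitted to the users' randomized responses. Suppose there are $T$ types and $n=T^c/\epsilon^2$ users, so that learning the true distribution $q$ takes $c=3$. First, we consider testing whether a fixed half of the domain has large or small probability. From the signals this takes $c=2$. We show that from $\hat q$ the threshold is exactly
$$c=3-\frac{4}{\pi^2+2}=2.6630\ldots$$
Below it, no function of $\hat q$ tells probability $0.01$ from probability $0.99$. Above it the probability can be estimated with polynomially small error, and we find the optimal exponent of that error. We then show that the threshold for identity testing from $\hat q$ is $13/5$, compared with $5/2$ from the signals, and that independence testing needs $c\ge 8/3$. Thus, given only $\hat q$, testing one binary marginal is harder than testing the entire distribution. Our main tool is a sharp bound on how far a Gaussian mixture can be extrapolated from its tail.

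## 1 Introduction

In the local model of differential privacy each user perturbs her own datum and sends a noisy signal to a surveyor. The theory of hypothesis testing in this model assumes that the tester sees these signals. Often, however, the surveyor publishes an estimated distribution and somebody else runs the tests. A standard estimate to publish is the distribution that maximizes the likelihood of the signals.

Without privacy this costs nothing, since the maximum-likelihood estimate (MLE) is the empirical distribution, a sufficient statistic. With privacy the MLE is no longer sufficient. Sheffet [She18] studied both the maximum-likelihood problem and the sample complexity of testing under randomized response. We ask a question that joins the two: *how many users does a test need if it sees only the MLE?*

### 1.1 Background: The MLE as a Censored Histogram

Each of $n$ users has a type drawn independently from a distribution $q$ on a set $\mathcal X$ of size $T$. Under $\epsilon$-private randomized response [War65], a user sends the signal $x\in\mathcal X$ with probability $\rho+\gamma q_x$, where $\rho=1/(T-1+e^\epsilon)$ and $\gamma=(e^\epsilon-1)\rho$. Let $n_x$ count the signals equal to $x$, and put
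$$\lambda=n\rho,\qquad M=(e^\epsilon-1)\sqrt\lambda,\qquad u=Mq,\qquad Y_x=\frac{n_x-\lambda}{\sqrt\lambda}.$$
Then $Y_x$ has mean $u_x$ and variance $\Theta(1)$, and $\sum_xY_x=M$. The MLE maximizes $\sum_x n_x\ln(\rho+\gamma q_x)$ over all distributions. Its closed form [KBR16, PEM+26] reads, in our notation,
$$\hat q_x=\frac{(Y_x-t)_+}{M+(e^\epsilon-1)t},\qquad\text{where } t\ge0 \text{ solves }\quad\sum_x(Y_x-t)_+=M+(e^\epsilon-1)t. \tag{1}$$
So the MLE erases every count below the *cutoff* $t$. When $M\ll T$ it erases almost all of them.

### 1.2 Our Contribution and Organization

Write $n=T^c/\epsilon^2$. The table gives the threshold value of $c$ for testing at constant accuracy. The last column is new, and each of its entries is both an upper and a lower bound.

| Problem | From the signals | By learning $q$ | From the MLE |
|---|---|---|---|
| Mass of a set of size $T/2$ | $2$ | $3$ | $3-4/(\pi^2+2)$ (Theorem 7) |
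| Identity, worst-case null | $5/2$ [She18] | $3$ | $13/5$ (Theorem 8) |

The two problems change places once the signals are replaced by the MLE. Independence testing is harder than both, as it requires $c\ge8/3$ (Theorem 9).

The loss persists when users are plentiful. For every $c\ge 2.84$, Theorem 7 shows that the optimal error in estimating the mass of a set from the MLE is $T^{1.367\ldots+o(1)}/(\epsilon\sqrt n)$. The signals give error $O(T/(\epsilon\sqrt n))$.

Here is the intuition for the appearance of $\pi$. In the hard instances, about $M$ types have $u_x$ at the scale of the noise, and the cutoff satisfies $t^2\approx2\ln(T/M)$. The surviving entries reveal the tail of a Gaussian mixture to precision $M^{-1/2}$. We prove that a tail known to precision $e^{-a^2/2}$ can be extrapolated over a distance $2a/\pi$ and no further. Solving $t=2a/\pi$ with $a^2=\ln M$ gives $M=T^{\pi^2/(\pi^2+2)}$.

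Section 3 proves this extrapolation result. Section 4 relates the MLE to censored Gaussians and derives the testers and the lower bounds. The proofs apply equally to the Euclidean projection of $Y/M$ onto the simplex, which is (1) with the terms $(e^\epsilon-1)t$ deleted.

### 1.3 Related Work

Sheffet [She18] found the $T^{5/2}$ rate for identity testing under randomized response. For a non-symmetric mechanism, he also sketched a test based on the MLE and suggested maximum likelihood as a route to better testers. Acharya et al. [ACF+21] gave optimal mechanisms for identity and independence testing, which need fewer users than randomized response. Berrett and Butucea [BB20] studied interaction, and Issartel [Iss26] studied the estimation of functionals. The lower bounds in these works concern an analyst who holds the signals.

The MLE is the limit of the iterative Bayesian update of Agrawal and Aggarwal [AA01]. Kairouz et al. [KBR16] and Pinzón et al. [PEM+26] derive it and compare it with other estimators. Wang et al. [WLL+20] observe that enforcing non-negativity biases set queries, and measure the effect empirically. In the central model, Zhu et al. [ZVF21] analyze the bias of projections, and Abowd et al. [AAC+21] prove accuracy trade-offs for non-negative releases. These works evaluate answers read directly off the released histogram. We allow any function of it, including any bias correction. We know of no earlier bounds for this problem, except the upper bound from learning and the lower bounds that already hold for the signals.

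Characterizing a linear functional by its modulus of continuity goes back to Donoho and Liu [DL91]. We follow Polyanskiy and Wu [PW19] in applying this idea to mixtures through complex analysis. Tai and Aragam [TA23] learn finite Gaussian mixtures from censored data, whereas our mixing measure is arbitrary. The Wiener–Hopf factorization is classical, and our multiplier is a product of the Dolph–Chebyshev factors of van der Maas [vdM54]. The identity lower bound uses a perturbation in the style of Paninski [Pan08].

## 2 Preliminaries, Notation and Background

**Notation.** Throughout, $\epsilon\in(0,1]$, $c>2$ is fixed, $n=\lceil T^c/\epsilon^2\rceil$ and $T\to\infty$. Put $\beta=(c-1)/2>1/2$, so $M=\Theta(T^\beta)$ and $\lambda\ge M^2/3$. Let $\ell=\ln T$. We write $A\lesssim B$ for $A\le\ell^{O(1)}B$, and $A\approx B$ if both directions hold. "W.h.p." means with probability $1-o(1)$, uniformly in $q$ and $\epsilon$. For $u\ge0$ let
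$$u(B)=\sum_{x\in B}u_x,\qquad K(u)=\sum_x\min(u_x,1).$$

**Gaussians and transforms.** $Z$ and $Z_x$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. Let $g(z)=\mathrm E(z+Z)_+$, so $g'=\Phi$ and $g(-y)=\Theta(e^{-y^2/2}/(1+y^2))$ for $y\ge0$. For $v,y\ge0$,
$$0.15\min(v,1)\le v-g(v-y)+g(-y)\le(y+1)\min(v,1), \tag{2}$$
because the middle term equals $\int_0^v\Phi(y-z)\,dz$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{i\omega x}dx$. The reflection of $f$ is $\check f$, and $\operatorname{sinc}\omega=\sin(\omega)/\omega$.

**Hypothesis testing.** A tester is a possibly randomized function of $\hat q$ that knows $T$, $n$ and $\epsilon$. We call a problem *infeasible* if every tester has worst-case error probability at least $1/2-o(1)$. We use the standard relations $d_{\rm TV}\le d_{\rm H}$ and $d_{\rm H}^2\le d_{\chi^2}$, and the subadditivity of the squared Hellinger distance $d^2_{\rm H}$ over products.

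**Miscellaneous.** We use the following published facts.

- **(F1)** Multinomial counts are negatively associated [JP83]. Hence Bernstein's inequality holds for sums of bounded increasing functions of the individual counts.
- **(F2)** A binomial law is within $O(1)$, in Wasserstein-1 distance, of the normal law with the same mean and variance [Gol10].
- **(F3)** Let $N$ be Poisson with mean $m$, and let $U$ be independent and uniform on $[-\frac12,\frac12)$. The squared Hellinger distance between $2\operatorname{sgn}(N+U)\sqrt{|N+U|}$ and $\mathcal N(z,1)$ is at most $O(1/m)+(2\sqrt m-z)^2/2$ [BCLZ04, Theorem 4].
- **(F4)** Log-concave laws on the integers that satisfy a central limit theorem, with variance tending to infinity, also satisfy the local limit theorem [Ben73].
- **(F5)** Let $f$ be entire of exponential type at most $\tau$. If $f\in L^2(\mathbb R)$, it is the transform of a function supported on $[-\tau,\tau]$. If $f$ is bounded on $\mathbb R$ and $b>0$, then $\ln|f(ib)|\le\tau b+\frac1\pi\int\frac{b\ln|f(z)|}{z^2+b^2}dz$ [Boa54, Chapter 6].

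## 3 Censored Gaussian Signals

In this section $a$ is large, $\delta=e^{-a^2/2}$ and $D=a^9$. We ask what the law of $\max(U+Z,t)$, known to precision $\delta$, reveals about the mean of a non-negative variable $U$. The answer is governed by the area of a circular segment:
$$S(a,t)=\frac1\pi\int_{\pi t/2}^{\infty}\sqrt{(a^2-y^2)_+}\;dy .$$
The function $S$ is continuous, homogeneous of degree two and non-increasing in $t$. It equals $a^2/4$ at $t=0$, and it vanishes exactly when $t\ge2a/\pi$.

Both of our bounds use one factorization, proved in Appendix A. Let $\Lambda(\omega)=\ln(1+e^{(a^2-\omega^2)/2})$.

**Claim 1.** *There are real finite signed measures $P,R$ on $[0,\infty)$ with $\hat P=\sqrt\delta\,e^{\Lambda_+}$ and $\hat R=1/\hat P$, where $\operatorname{Re}\Lambda_+=\Lambda/2$ on $\mathbb R$ and $\Lambda_+(0)$ is real, such that:*

*(a) $\int d|P|\le a^{O(1)}$ and $\int e^{x/a^6}d|R|(x)\le a^{O(1)}\delta^{-1/2}$.*

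*(b) $\Lambda_+$ extends analytically to $|\omega|\le a/4$. There $\Lambda_+(\omega)=\Lambda_+(0)+i\sigma\omega+O(|\omega|^2)$, for a real $\sigma=a/\pi+O(1)$.*

Since $|\hat P|^2=e^{-\omega^2/2}+\delta$, every bounded $f$ satisfies
$$f*\phi+\delta f=f*P*\check P. \tag{3}$$
By (a), if $r$ is supported on $[0,a]$ and $|r|\le a^{O(1)}$, then $r*R$ vanishes on the negative axis and
$$|(r*R)(x)|\le e^{-a-x/D}\qquad\text{for }x\ge D. \tag{4}$$

**Theorem 2.** *Let $t\ge0$, and let $f:\mathbb R\to[-1,1]$ be measurable and equal to a constant $\Delta$ on $(-\infty,0]$. If $|f*\phi|\le\delta$ on $[t,\infty)$, then $|\Delta|\le e^{-S(a,t)+O(a)}$.*

*Proof.* We may assume $t<2a/\pi$. Let $h=f*P$. It is bounded by $a^{O(1)}$ and equals $\Delta\sqrt{1+\delta}$ on $(-\infty,0]$. By (3), $h=(f*\phi+\delta f)*\check R$. As $\check R$ is supported on $(-\infty,0]$, we get $|h|\le a^{O(1)}\sqrt\delta$ on $[t,\infty)$.

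Let $h_0=h\mathbf 1_{(-\infty,t)}$. Then $h_0*R=f-(h-h_0)*R$ is bounded by $a^{O(1)}$. The function $r(x)=h_0(x-1)-h_0(x)$ is supported on $[0,t+1]$ and has integral $\Delta\sqrt{1+\delta}$. Also $r*R$ is bounded by $a^{O(1)}$, so by (4) its $L^1$-norm is at most $a^{O(1)}$. Hence, for real $\omega$,
$$|\hat r(\omega)|^2\le a^{O(1)}|\hat P(\omega)|^2\le a^{O(1)}e^{-\min(\omega^2,a^2)/2}.$$

The function $\Psi(\omega)=\hat r(\omega)\hat r(-\omega)$ is even, entire and of type at most $t+1$. Put $z_0=\pi t/2$ and $b=\sqrt{a^2-z_0^2}$. Then $z\mapsto\Psi(\sqrt{z^2+b^2})$ is also entire of type at most $t+1$. Applying (F5) at $z=ib$ gives
$$\ln|\Psi(0)|\le tb+O(a)-\frac1{2\pi}\int\frac{b\min(z^2+b^2,a^2)}{z^2+b^2}\,dz .$$
The integral equals $2z_0b+2a^2\arccos(z_0/a)$, and $tb=2z_0b/\pi$. So the right side is
$$O(a)-\tfrac1\pi\big(a^2\arccos(z_0/a)-z_0b\big)=O(a)-2S(a,t).$$
Finally, $\Psi(0)=(1+\delta)\Delta^2$. ∎

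Next we construct pairs of priors that match this bound.

**Theorem 3.** *In each case below there are probability densities $\nu_\pm(x)\le a^{O(1)}e^{-x/D}$ on $[0,\infty)$, with means $\bar\nu_\pm$, for which the two laws of $\max(U+Z,t)$, $U\sim\nu_\pm$, have $d_{\rm H}^2\le a^{O(1)}e^{-a^2}$.*

*(i) If $t\ge6$, we can have $\bar\nu_+-\bar\nu_-\ge e^{-S(a,t)-O(a)}$.*

*(ii) If $\eta>0$ is fixed and $t\ge(2/\pi+\eta)a$, we can have $\bar\nu_+\ge1$ and $\bar\nu_-\le\eta\bar\nu_+$.*

*Proof.* Call $\mu$ *invisible beyond $t$* if $\mu*\phi=-\delta\mu$ on $(t,\infty)$. If $r$ is bounded and supported on $[0,t]$, then $\mu=r*R$ is invisible beyond $t$, because (3) gives $\mu*\phi+\delta\mu=r*\check P$.

Let $w(x)=e^{-x/D}/D$ on $[0,\infty)$. For the Hellinger bound it suffices that $a^{-O(1)}w\le\nu_\pm\le a^{O(1)}w$ and that $\nu_+-\nu_-$ is invisible beyond $t$. Indeed, on $(t,\infty)$ the two censored densities then differ by at most $a^{O(1)}\delta w$. Both are at least $a^{-O(1)}w$, since $w*\phi\ge w/4$. The two atoms at $t$ differ by at most $a^{O(1)}\delta$ and have mass at least $a^{-O(1)}$. So the $\chi^2$-divergence is at most $a^{O(1)}\delta^2$.

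For an integer $J\le a/\pi$ define
$$b_j=\sqrt{a^2-\pi^2j^2},\qquad\psi(\omega)=\prod_{j=1}^J\cosh\sqrt{b_j^2-\omega^2},\qquad m=\psi\,e^{-\Lambda_+}.$$
The function $\psi$ is entire of type $J$. For real $\omega$, comparison with the area of a quarter disc gives
$$\ln|\psi(\omega)|\le\sum_{j\ge1}\sqrt{(a^2-\omega^2-\pi^2j^2)_+}\le\frac{(a^2-\omega^2)_+}4\le\frac{\Lambda(\omega)}2 .$$
In the other direction, $\ln\psi(0)\ge\sum_{j\le J}b_j-J\ge a^2/4-S(a,2J)-O(a)$. Therefore
$$|m|\le1\text{ on }\mathbb R,\qquad m(0)\ge e^{-S(a,2J)-O(a)}. \tag{5}$$

*Case (i).* Take $J=\min(\lfloor t/2\rfloor-2,\lfloor a/\pi\rfloor)$ and
$$\hat r(\omega)=\sqrt\delta\,e^{i(J+1)\omega}\,\psi(\omega)\operatorname{sinc}^2(\omega/2).$$
By (5), $|\hat r|\le2\operatorname{sinc}^2(\omega/2)$. So $|r|\le2$, and by (F5) $r$ is supported on $[0,2J+2]$. Thus $\mu=r*R$ is invisible beyond $t-2$, and $\int\mu=m(0)$. Since $|\hat\mu|\le\operatorname{sinc}^2(\omega/2)$ we have $|\mu|\le1$, and with (4), $|\mu|\le eDw$. Set
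$$\nu_\pm=w\pm\frac{\mu(\cdot-1)-\mu}{12D}.$$
These are densities between $w/2$ and $3w/2$. Their means differ by $m(0)/(6D)$, and $S(a,2J)\le S(a,t)+O(a)$.

*Case (ii).* Here we make $\mu$ nearly a probability density located near the origin. Fix a small $\zeta>0$. The implied constants below do not depend on $\zeta$, once $a$ is large in terms of $\zeta$. Let $J$ be the largest integer with $b_J\ge4\zeta a$, and let $H(\omega)=e^{i\sigma\omega}m(\omega)/m(0)$.

We have $a-\pi J=O(\zeta^2a)$, so $S(a,2J)=O(\zeta^2a^2)$. On the disc $|\omega|\le2\zeta a$, the $j$th factor of $\psi$ has no zeros, and its logarithm is within $O(|\omega|^2/b_j+1)$ of its value at $0$. Moreover,
$$\sum_{j\le J}\frac1{b_j}\le\frac1{b_J}+\frac1\pi\int_0^a\frac{dy}{\sqrt{a^2-y^2}}\le1.$$
With (5) and Claim 1(b), this yields an absolute constant $C$ such that, for $E=e^{C\zeta^2a^2}$,
$$|H|\le E\text{ on }\mathbb R,\qquad|1/H|\le E\text{ on the disc }|\omega|\le2\zeta a.$$

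Let $Q$ be the Taylor polynomial of $1/H$ of degree $d=\lceil4C\zeta^2a^2\rceil$. By Cauchy's estimates, for real $\omega$,
$$|QH-1|\le E^22^{-d}\ \text{ if }|\omega|\le\zeta a,\qquad|Q|\le2E\Big(\frac{|\omega|}{\zeta a}\Big)^d\ \text{ otherwise.}$$
Let $W(\omega)=\operatorname{sinc}^{d+2}(2\omega/(\zeta a))$. It is the transform of a probability density on $[-x_0,x_0]$, where $x_0=2(d+2)/(\zeta a)=O(\zeta a)$. Since $|W|\le\min\{1,\zeta a/(2|\omega|)\}^{d+2}$,
$$\int|QH-1|\,|W|\le O(a)E^22^{-d}\le e^{-a}.$$

Put $\tau=\max(J,\sigma)+x_0$ and $\hat r=\sqrt\delta\,e^{i\tau\omega}\psi QW/m(0)$. Then $r$ is real, bounded by $O(a)$ and supported on $[0,2\tau]$, where $2\tau=(2/\pi+O(\zeta))a$. The transform of $\mu=r*R$ is $e^{i(\tau-\sigma)\omega}QHW$. By the last display and (4), $\mu$ is within $3e^{-a-x/D}$ of a probability density that is bounded by $O(a)$ and supported on $[0,O(\zeta a)]$. Set
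$$\nu_-=\frac{\mu+w/D}{\int\mu+1/D},\qquad\nu_+=\frac{\mu(\cdot-\sqrt\zeta a)+w/D}{\int\mu+1/D}.$$
Both lie between $w/(4D)$ and $a^{O(1)}w$. Their difference is invisible beyond $(2/\pi+O(\sqrt\zeta))a$. Their means satisfy $\bar\nu_-=O(\zeta a)$ and $\bar\nu_+\ge\sqrt\zeta a/2$. It remains to choose $\zeta$ small in terms of $\eta$. ∎

## 4 The Maximum-Likelihood Estimate

To apply Section 3 we must handle the dependence between the counts and the randomness of the cutoff. The two lemmas below do this, and their proofs are deferred to Appendix B. The first serves the upper bounds.

**Lemma 4.** *Fix $q$ and offsets $s_x\in[0,\infty]$. W.h.p. $t\le\ell$, and for all $y\ge0$,*
$$\Big|\sum_x(Y_x-s_x-y)_+-\sum_xg(u_x-s_x-y)\Big|\lesssim\sqrt{K(u)+Te^{-y^2/2}}+T/M.$$

**Corollary 5.** *Suppose $\beta\ge2/3$, and let $k=K(u)+T^{2/3}$. For fixed offsets, w.h.p. $k\approx Te^{-t^2/2}+T^{2/3}$, and for all $s\ge0$,*
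$$\Big|\sum_x(M\hat q_x-s_x-s)_+-\sum_xg(u_x-t-s_x-s)\Big|\lesssim\sqrt k.$$

*Proof.* By (1) and Lemma 4 with zero offsets,
$$\Big|M-\sum_xg(u_x-t)\Big|\lesssim\sqrt{K(u)+Te^{-t^2/2}}+T^{1/3}.$$
Summing (2) over $x$ gives $M-\sum_xg(u_x-t)+Tg(-t)\approx K(u)$, and the first statement follows. For the second, use Lemma 4 at $y=t+s$, and note that (1) gives $\sum_x|M\hat q_x-(Y_x-t)_+|\le2\ell$. ∎

For the lower bounds, fix $\kappa\in(1/2,1)$ and let $t_\kappa=\sqrt{(2-2\kappa)\ell}-3$. Call a random vector $u\ge0$ *admissible* if it is deterministic on a fixed, possibly empty, set of *padding* types, and w.h.p.
$$K(u)\le T^\kappa,\qquad M-\sqrt T/\ell\le u(\mathcal X)\le M,\qquad u_x\lesssim1\text{ for all }x\text{ outside the padding.}$$
On this event put $\lambda_x=\lambda+\sqrt\lambda\,u_x$, and define $q[u]$ by $\rho+\gamma\,q[u]_x=\lambda_x/\sum_{x'}\lambda_{x'}$. Since $\sum_x\lambda_x=n-\sqrt\lambda\,(M-u(\mathcal X))\le n$, we have $Mq[u]\ge u$. So $q[u]$ is a distribution and
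$$\|Mq[u]-u\|_1\le\sqrt T/\ell. \tag{6}$$
Off this event, let $q[u]$ be arbitrary.

**Lemma 6.** *Let $u,u'$ be admissible, with the same padding types and values. Suppose the laws of $(\max(u_x+Z_x,t_\kappa))_x$ and $(\max(u'_x+Z_x,t_\kappa))_x$ have $d_{\rm TV}=o(1)$. Then so do the laws of $\hat q$ under the priors $q[u]$ and $q[u']$.*

### 4.1 Hypothesis Testing from the MLE

**Testing a Marginal.** Fix $A\subset\mathcal X$ with $T/3\le|A|\le2T/3$, such as the types whose first binary feature equals $1$. Given the signals, $Y(A)/M$ estimates $q(A)$ with error $O(\sqrt T/M)$, which vanishes for $c>2$. Smaller $c$ cannot work, as the uniform distributions on $A$ and on its complement give signals at $\chi^2$-divergence $O(\epsilon^2/T^2)$.

For $\kappa\in[0,1]$ let
$$F(\kappa)=\kappa-S\big(\sqrt\kappa,\sqrt{2-2\kappa}\big),\qquad\kappa^*=\frac{\pi^2}{\pi^2+2},\qquad c^*=1+2\kappa^*=3-\frac4{\pi^2+2}.$$
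Then $F(\kappa)=\kappa$ for $\kappa\le\kappa^*$, and $3\kappa/4\le F(\kappa)<\kappa$ for $\kappa>\kappa^*$. Numerically, the maximum of $F$ is $0.867\ldots$, attained near $\kappa=0.916$.

**Theorem 7.** *(a) The least error to which a function of $\hat q$ can estimate $q(A)$, with probability $2/3$ for every $q$, is*
$$T^{-\beta+\max\{F(\kappa)\,:\,\kappa\le\min(\beta,1)\}+o(1)}.$$
*In particular, it is polynomially small if $c>c^*$.*

*(b) If $c<c^*$, then for every fixed $\eta>0$, testing $q(A)\le\eta$ against $q(A)\ge1-\eta$ is infeasible.*

The upper bound is trivial for $\beta\le\kappa^*$. For $\beta>\kappa^*$ we use the following estimator, in which $C$ is a large constant. We make no claim about its running time.

1. Compute $\hat k=\max\{T^{2/3},\ \sum_x\min(\ell M\hat q_x,1)\}$.
2. Call $(u',t')$ *consistent* if $u'\ge0$, $u'(\mathcal X)=M$, $t'\in[0,\ell]$,
$$K(u')\le\ell^C\hat k,\qquad\hat k\le\ell^C\big(Te^{-t'^2/2}+T^{2/3}\big),$$
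and for $B\in\{A,\mathcal X\}$ and all $s\ge0$,
$$\Big|\sum_{x\in B}(M\hat q_x-s)_+-\sum_{x\in B}g(u'_x-t'-s)\Big|\le\ell^C\sqrt{\hat k}. \tag{7}$$
3. Output $u'(A)/M$ for any consistent pair, or $0$ if there is none.

*Proof of the upper bound.* By Corollary 5, the sum in step 1 equals $\ell\sum_x\int_0^{1/\ell}\Phi(u_x-t-s)\,ds$, up to an error $\lesssim\sqrt k$. This expression lies between $T\Phi(-t-1/\ell)$ and $\ell K(u)+T\Phi(1/\ell-t)$. Hence w.h.p. $\hat k\approx k$, and the true pair $(u,t)$ is consistent.

Write $\hat k=T^\kappa$. By step 1, $\kappa\le\min(\beta+o(1),1)$. It suffices to show that any two consistent pairs $(u,t)$ and $(u',t')$ satisfy $|u(A)-u'(A)|\le T^{F(\kappa)+o(1)}$.

We begin with a crude bound. By (2) and (7) at $s=0$, a consistent pair has
$$\big|u(B)-M\hat q(B)+|B|g(-t)\big|\lesssim\hat k.$$
Taking $B=\mathcal X$ gives $Tg(-t)\lesssim\hat k$. Taking $B=A$ for both pairs then gives
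$$|u(A)-u'(A)|\lesssim\hat k. \tag{8}$$
This settles $\kappa\le\kappa^*$. For larger $\kappa$, consistency forces $t^2,t'^2\le(2-2\kappa+o(1))\ell$.

Assume $v=t-t'\ge0$, and put $\bar k=2\ell^C\hat k+Tv$. For $B\in\{A,\mathcal X\}$ let
$$f(z)=\sum_{x\in B}\big[(u_x-z)_+-(u'_x+v-z)_+\big].$$
On $(-\infty,0]$ it equals $\Delta_B=u(B)-u'(B)-|B|v$. Subtracting the two instances of (7) gives $|f*\phi|\le\bar k\,\hat k^{-1/2}$ on $[t,\infty)$.

We also need a bound on $f$ itself. Write
$$f(z)=\Delta_B-\sum_{x\in B}\big[\min(u_x,z_+)-\min(u'_x+v,z_+)\big].$$
Since $K(u)+K(u'+v\mathbf 1)\le\bar k$, we get $|f(z)-f(z')|\le\bar k(1+|z-z'|)$. Thus $|f-f*\phi|\le2\bar k$. It follows that $|f|\le3\bar k$ on $[t,\infty)$, and so $|f|\le2\ell\bar k$ everywhere.

Apply Theorem 2 to $f/(2\ell\bar k)$ with $a^2=\ln\hat k$. It gives
$$|\Delta_B|\le\xi\bar k,\qquad\xi=T^{F(\kappa)-\kappa+o(1)}.$$
If $\xi\ge1/2$, then (8) suffices. Otherwise $Tv=|\Delta_{\mathcal X}|\le\bar k/2$, so $\bar k\lesssim\hat k$, and
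$$|u(A)-u'(A)|\le|\Delta_A|+Tv\le2\xi\bar k\le T^{F(\kappa)+o(1)}.\qquad∎$$

*Proof of the lower bounds.* For (a), fix $\kappa\in(1/2,\min(\beta,1))$. Take $\nu_\pm$ from Theorem 3(i) with $a^2=\kappa\ell+\sqrt\ell$ and cutoff $t_\kappa$. Choose three disjoint blocks of $N=\lfloor T^\kappa/3\rfloor$ types, the first inside $A$ and the others outside it.

In one prior, the $u_x$ are independent, with law $\nu_+$ on the first block and $\nu_-$ on the second. The other prior swaps the two laws. The third block is padding, with a constant value chosen so that $\mathrm E\,u(\mathcal X)=M-\sqrt T/(2\ell)$. This value is non-negative because $\kappa<\beta$. All other $u_x$ are zero.

Block sums fluctuate by $\lesssim\sqrt N$, so both priors are admissible. The censored vectors have $d_{\rm H}^2\le2Na^{O(1)}e^{-a^2}=o(1)$, so by Lemma 6 the MLE cannot distinguish the priors. The two expected values of $u(A)$ differ by
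$$N(\bar\nu_+-\bar\nu_-)\ge T^{F(\kappa)-o(1)}.$$
As $F(\kappa)>1/2$, this dominates both the fluctuations and the error in (6). Dividing by $M$ and optimizing over $\kappa$ proves (a).

For (b), we have $\beta<\kappa^*$. Fix $\kappa\in(\beta,\kappa^*)$ and put $a^2=\kappa\ell$. Then $t_\kappa/a\to\sqrt{(2-2\kappa)/\kappa}>2/\pi$, so Theorem 3(ii) supplies $\nu_\pm$ with $\bar\nu_-\le\frac\eta2\bar\nu_+$. Use the same two priors, with no padding and with
$$N=\Big\lfloor\frac{M-\sqrt T/(2\ell)}{\bar\nu_++\bar\nu_-}\Big\rfloor\le M.$$
They are admissible, and $d_{\rm H}^2\lesssim MT^{-\kappa}=o(1)$. By (6), w.h.p. $q(A)\ge1-\eta$ under one prior and $q(A)\le\eta$ under the other. Lemma 6 completes the proof. ∎

**Identity Testing.** Now the null hypothesis is $q=p$ and the alternative is $d_{\rm TV}(p,q)\ge\alpha$, for a fixed $\alpha\in(0,1)$. For $c>3$ one can compare $\hat q$ with $p$ directly, since w.h.p. $\|\hat q-q\|_1\lesssim T/M$. For smaller $c$ we compare each entry of $M\hat q$ with its approximate null median *conditioned on surviving the cutoff*.

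1. Put $u^0=Mp$, and find $t_p$ with $\sum_xg(u^0_x-t_p)=M$. By (2) and $g(z)>z$, it lies in $[0,\ell]$.
2. Put $z_x=u^0_x-t_p$. Define $s_x>0$ by $\Phi(z_x-s_x)=\Phi(z_x)/2$, and let $G_x(z)=2g(z-s_x)-g(z)$.
3. Compute $\Gamma=\sum_x\big(|M\hat q_x-s_x|-s_x-G_x(z_x)\big)$.
4. With $\eta=(5\beta-4)/6$, `reject` if $\Gamma>\sqrt M\,T^\eta$, and otherwise `accept`.

**Theorem 8.** *If $13/5<c\le3$, this tester is correct w.h.p. for every $p$. If $c<13/5$, testing identity to the uniform distribution is infeasible.*

*Proof.* For $X\ge0$ we have $|X-s|-s=2(X-s)_+-X$. Since $K(u)\le M$ and $\beta>4/5$, Corollary 5 gives w.h.p.
$$\Big|\Gamma-\sum_x\big[G_x(u_x-t)-G_x(z_x)\big]\Big|\lesssim\sqrt M. \tag{9}$$

*Completeness.* Let $u=u^0$. The differences $g(u_x-t)-g(z_x)$ all have the same sign, and by Corollary 5 their sum is $\lesssim\sqrt M$ in absolute value. Since $|G_x'|\le g'$, we get $|\Gamma|\lesssim\sqrt M$.

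*Soundness.* Put $\Delta_x=u_x-u^0_x-(t-t_p)$. By Claim 10 in Appendix A, the sum in (9) is
$$\gtrsim\sum_x\Phi(z_x)\min(\Delta_x^2,|\Delta_x|). \tag{10}$$
By Cauchy–Schwarz, if $\sum_{x\in B}|\Delta_x|\ge\alpha M/2$, then $\sum_{x\in B}\min(\Delta_x^2,|\Delta_x|)=\Omega(M^2/T)$.

Suppose first that $T\Phi(-t_p)\ge MT^{-\eta}$. As $\sum_x\Delta_x=-T(t-t_p)$, we have $2\alpha M\le\|u-u^0\|_1\le2\sum_x|\Delta_x|$. Also $\Phi(z_x)\ge\Phi(-t_p)$. So (10) is $\Omega(M^3T^{-2-\eta})$.

Otherwise, summing (2) gives $K(u^0)=O(Tg(-t_p))=O(MT^{-\eta})$. Let $B=\{x:u^0_x\ge\ell\}$. Both $u^0(\mathcal X\setminus B)$ and $|B|\,|t-t_p|$ are at most $\ell K(u^0)=o(M)$. Since $\sum_x(u^0_x-u_x)_+\ge\alpha M$, we get $\sum_{x\in B}|\Delta_x|\ge\alpha M/2$. On $B$ we have $\Phi(z_x)\ge1/2$, so (10) is $\Omega(M^2/T)$.

In both cases (10) is $\Omega(\sqrt M\,T^{2\eta})$, and the tester rejects.

*Lower bound.* Let $\beta<4/5$, take $\kappa$ slightly above $\beta$, and put $v=(M-\sqrt T/(2\ell))/T$. Under the null let $u\equiv v$, so that $q[u]$ is uniform. Under the alternative let the $u_x$ be independent, equal to $v/\theta$ with probability $\theta=(1-\alpha)/2$ and to $0$ otherwise. Both priors are admissible. By (6), the second is w.h.p. $\alpha$-far from uniform.

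At the observation $v+z$, the likelihood ratio of one uncensored coordinate is $\mathrm E\,e^{(u_x-v)z-(u_x-v)^2/2}$. Since $\mathrm E\,u_x=v$, it differs from $1$ by $O(v^2)(1+z^2)e^{O(v|z|)}$. So the observations above $t_\kappa$ contribute at most $v^4T^{\kappa-1+o(1)}$ to the $\chi^2$-divergence. By Cauchy–Schwarz, the atom at $t_\kappa$ contributes at most twice as much. Over all coordinates, $d_{\rm H}^2\le T^{4\beta+\kappa-4+o(1)}=o(1)$, and Lemma 6 applies. ∎

**Independence Testing.** Evidence of dependence may lie only in pairs of cells, and then both cells must survive the cutoff. This gives a threshold of at least $8/3>c^*$.

**Theorem 9.** *Let $\mathcal X=\{1,2\}\times[T/2]$ and fix $\alpha<1/8$. If $c<8/3$, testing whether $q$ is a product distribution or $\alpha$-far from all of them is infeasible.*

*Proof.* Here $\beta<5/6$. Take $v$ as above and $\kappa$ slightly above $\beta$. Under the null, the two cells of each column share one uniform value from $\{0,2v\}$, independently across columns. Then $q[u]$ has equal rows, so it is a product. Under the alternative, all cells are independent and uniform on $\{0,2v\}$. Both priors are admissible.

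Under the alternative, w.h.p. about $T/8$ columns equal $(2v,0)$, and about as many equal $(0,2v)$. A product distribution weakly favors the same row in every column. After scaling by $M$, it therefore has $L_1$-error at least $2v$ on every column of one of these two kinds. By (6), $q[u]$ is $(1/8-o(1))$-far from all products.

Let $P_0,P_1$ be the censored laws of a cell with value $0$ and $2v$, let $\bar P$ be their average, and let $h=d(P_1-P_0)/(2\,d\bar P)$. The likelihood ratio of a column, null to alternative, is $1+h\otimes h$. So its $\chi^2$-divergence is $(\int h^2d\bar P)^2$. Expanding to first order as in the previous proof, $\int h^2d\bar P\le v^2T^{\kappa-1+o(1)}$. Over all columns, $d_{\rm H}^2\le T^{4\beta+2\kappa-5+o(1)}=o(1)$, and Lemma 6 applies. ∎

**Open Problems.** Theorem 9 has no matching upper bound, so we only place the threshold for independence in $[8/3,3]$. We also leave open the thresholds for the MLE of the non-symmetric mechanism in [She18], for which we know no closed form. Section 3 does not depend on the mechanism, so the missing part is an analogue of Lemmas 4 and 6.

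## A Additional Claims

*Proof of Claim 1.* In the strip $|\operatorname{Im}\omega|\le1/(2a)$, the number $e^{(a^2-\omega^2)/2}$ has positive real part if $|\operatorname{Re}\omega|\le2a$, and modulus below $1/2$ otherwise. So $\Lambda$ is analytic there, with $L^1$-norm $O(a^3)$ on every horizontal line. Shifting the contour shows that $\Lambda=\hat L$ for a real even function with $|L(x)|=O(a^3e^{-|x|/(2a)})$.

Let $L_+=L\mathbf 1_{[0,\infty)}$ and $\Lambda_+=\hat L_+$. With $\exp_*$ denoting the convolution exponential, put
$$P=\sqrt\delta\exp_*(L_+),\qquad R=\delta^{-1/2}\exp_*(-L_+).$$

(a) For $\operatorname{Im}\omega\ge-1/(4a)$ we have $|\Lambda_+'|=O(a^5)$. So on the line $\operatorname{Im}\omega=-2a^{-6}$ we have $\operatorname{Re}\Lambda_+=\Lambda(\operatorname{Re}\omega)/2+O(1)$, and both $\sqrt\delta\,|e^{\Lambda_+}|$ and $|e^{-\Lambda_+}|$ are $O(1)$.

Since $|e^z-1|\le|z|\max(1,|e^z|)$, the functions $\sqrt\delta(e^{\Lambda_+}-1)$ and $e^{-\Lambda_+}-1$ are $O(|\Lambda_+|)$ on this line. Their $L^2$-norms there are thus at most $a^{O(1)}$. They are the transforms of the absolutely continuous parts of $P$ and $\sqrt\delta R$. By Plancherel, these parts multiplied by $e^{2x/a^6}$ have $L^2$-norm at most $a^{O(1)}$. Cauchy–Schwarz gives (a).

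(b) In the upper half-plane $\Lambda_+$ is bounded and analytic, so $0\le\operatorname{Re}\Lambda_+\le\Lambda(0)/2$ there. On the disc $|\omega|\le a/2$,
$$\Lambda(\omega)=\tfrac12(a^2-\omega^2)+\ln\big(1+e^{-(a^2-\omega^2)/2}\big)$$
is analytic with modulus at most $a^2$. So $\Lambda_+(\omega)=\Lambda(\omega)-\Lambda_+(-\omega)$ continues $\Lambda_+$ to this disc, with $|\operatorname{Re}\Lambda_+|\le2a^2$. By the Borel–Carathéodory inequality its $j$th Taylor coefficient is $O(a^2(2/a)^j)$ for $j\ge1$. This gives the expansion.

Finally, the identity $|x|=\frac1\pi\int(1-\cos\omega x)\,\omega^{-2}d\omega$ gives
$$\sigma=\int_0^\infty xL(x)\,dx=\frac1{2\pi}\int\frac{\Lambda(0)-\Lambda(\omega)}{\omega^2}\,d\omega=\frac a\pi+O(1),$$
because $\Lambda(0)-\Lambda(\omega)=\frac12\min(\omega^2,a^2)+O(\min(\omega^2,1))$. ∎

**Claim 10.** *If $z,z_x\ge-\ell$ and $\Delta=z-z_x$, then $G_x(z)-G_x(z_x)\gtrsim\Phi(z_x)\min(\Delta^2,|\Delta|)$.*

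*Proof.* Write $G_x'=\Phi\cdot(\varrho-1)$, where $\varrho(z)=2\Phi(z-s_x)/\Phi(z)$ and $\varrho(z_x)=1$. The function $h=\phi/\Phi$ is decreasing, satisfies $h(z)\le|z|+1$, and has $-h'=\Omega(1)$ on $(-\infty,2]$. Hence $(\ln\varrho)'(z)=h(z-s_x)-h(z)>0$.

From $\int_{z_x-s_x}^{z_x}h=\ln2$ we get $s_x=\Omega(1/\ell)$, and by definition $s_x>z_x$. So for $|\Delta|\le1/\ell$ we have $(\ln\varrho)'=\Omega(1/\ell)$ and $\Phi(z)=\Theta(\Phi(z_x))$. This proves the claim in that range.

For $\Delta>1/\ell$, the claim follows because $G_x'$ increases to the right of $z_x$. For $-4\ell\le\Delta<-1/\ell$, it follows because $G_x'\le0$ to the left of $z_x$. For $\Delta<-4\ell$, the interval $[z_+,z_x-2]$ has length at least $|\Delta|/2$, and on it $G_x'\le2\Phi(-2)-\frac12<-0.4$. ∎

## B Missing Proofs

*Proof of Lemma 4.* By Bernstein's inequality, $|Y_x-u_x|\le\ell$ for all $x$, except with probability $T^{-\omega(1)}$. On this event $\sum_x(Y_x-\ell)_+\le M$, so $t\le\ell$. We may clip each $Y_x$ to $[u_x-\ell,u_x+\ell]$, which changes the expectations below by $T^{-\omega(1)}$.

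Fix $y$ and let $X_x=(Y_x-s_x-y)_+$. We have $|\operatorname{Var}Y_x-1|=O(u_x/M+1/T)$. So (F2) gives
$$|\mathrm EX_x-g(u_x-s_x-y)|=O\big((1+u_x)/M+1/T\big),$$
and these errors sum to $O(T/M+1)$.

Each $X_x$ has range at most $2\ell$ and variance $O(1)$. At most $\ell K(u)$ types have $u_x\ge1/\ell$. For the remaining types, $X_x=0$ if $y>2\ell$, and otherwise
$$\operatorname{Var}X_x\le2\ell\,\mathrm EX_x\lesssim e^{-y^2/2}+1/M+1/T.$$
As $K(u)\ge1$, (F1) now gives the stated bound for this $y$, with failure probability $T^{-\omega(1)}$.

Both sums in the lemma are $T$-Lipschitz in $y$ and negligible for $y>M+\ell$. A union bound over a grid of mesh $1/T$ finishes the proof. ∎

*Proof of Lemma 6.* Fix a value of $u$ that satisfies the admissibility conditions, and let $q=q[u]$. All estimates below are uniform over such $u$.

*Step 1: the cutoff is high.* Let $y=t_\kappa+2$. Then $Tg(-y)=\Omega(T^\kappa e^y/y^2)$, while $K(Mq)\le2T^\kappa$ by (6). Summing (2) gives $\sum_xg(Mq_x-y)\ge M+T^\kappa$. The error in Lemma 4 is $\lesssim\sqrt T$, so w.h.p. $\sum_x(Y_x-y)_+>M+2y$, and hence $t>y$. On this event $\hat q$ is a fixed function of
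$$V=(\max(n_x,\theta))_x,\qquad\theta=\lambda+(t_\kappa+1)\sqrt\lambda.$$

*Step 2: the counts may be taken independent.* Let $N_x$ be independent Poisson variables with means $\lambda_x$, and let $N=\sum_xN_x$. Conditioned on $N=n$, they have the law of the true counts. Also $n-\sqrt n/\ell\le\mathrm EN\le n$.

Let $V'$ consist of $(\max(N_x,\theta))_x$, together with the exact $N_x$ for the at most $T^\kappa$ types with $u_x>1$. For each of the other types, $t_\kappa\to\infty$ implies $\Pr[N_x\le\theta]=1-o(1)$. Conditioned on $N_x\le\theta$, such a count has variance $(1+o(1))\lambda$ and third absolute central moment $O(\lambda^{3/2})$. Hence $\mathrm E\operatorname{Var}(N\mid V')=(1-o(1))n$, and so $\operatorname{Var}\mathrm E[N\mid V']=o(n)$.

Thus, w.h.p. over $V'$, the conditional law of $N$ has mean $n+o(\sqrt n)$ and variance $(1+o(1))n$. It is a convolution of log-concave laws, hence log-concave, and it satisfies Lyapunov's condition. By (F4),
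$$\Pr[N=n\mid V']=\frac{1+o(1)}{\sqrt{2\pi n}}=(1+o(1))\Pr[N=n].$$
The ratio of these two probabilities is the density of the law of $V'$ given $N=n$ with respect to its unconditional law. It has mean $1$ and tends to $1$ in probability, hence in $L^1$. So replacing $n_x$ by $N_x$ changes the law of $V$ by $o(1)$ in total variation.

*Step 3: the counts may be taken Gaussian.* Outside the padding, let
$$\tilde Y_x=2\operatorname{sgn}(N_x+U_x)\sqrt{|N_x+U_x|}-2\sqrt\lambda,$$
with independent $U_x$ as in (F3). The count $N_x$ can be recovered from $\tilde Y_x$, and $\tilde Y_x\le t_\kappa$ implies $N_x\le\theta$. So $\max(N_x,\theta)$ is a fixed function of $\max(\tilde Y_x,t_\kappa)$.

Since $2\sqrt{\lambda_x}-2\sqrt\lambda=u_x+O(u_x^2/\sqrt\lambda)$, (F3) bounds the squared Hellinger distance between $(\tilde Y_x)_x$ and $(u_x+Z_x)_x$ by $\lesssim T/\lambda$. This is $o(1)$ because $\beta>1/2$.

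The padding counts are independent of the rest and have the same law under both priors. So, up to $o(1)$ in total variation, $\hat q$ is obtained from $(\max(u_x+Z_x,t_\kappa))_x$ by a randomized map common to both priors. The lemma follows by data processing. ∎
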